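# Sharp Error Bounds for Monotone Stochastic Linear Complementarity Problems with Affine Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhang and Fukushima bounded the expected distance from a point to the solution sets of finitely many monotone linear complementarity problems by the root mean square of the penalized Fischer-Burmeister residual. We study how far this bound extends to continuous distributions. We consider problems in $n\ge2$ variables with data affine in a random vector $\omega\in R^m$. We assume that the scenarios are monotone, that their least-norm solutions lie in $L^p$, and that the expected residual attains its minimum. For which $p$ does the $L^p$ norm of the distance always obey such a global bound? If $\omega$ is nondegenerate Gaussian or uniform on a polytope, the answer is $p\le2$. The uniform distribution on any other convex body does not allow $p=2$. If $m\ge2$ and $\omega$ is uniform on a convex body with $C^2$ boundary of positive curvature, such as an ellipsoid, the answer is
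$$p\le \frac{2(m+1)}{m+1+2\lfloor n/2\rfloor}.$$
The original bound ($p=1$) therefore extends to such a body if and only if $2\lfloor n/2\rfloor\le m+1$. Beyond this threshold, its constant can grow polynomially with the number of sampled scenarios.

**Key words.** Stochastic linear complementarity problem; expected residual minimization; error bound; facial reduction

## 1 Introduction

Given $A\in R^{n\times n}$ and $b\in R^n$, the linear complementarity problem LCP$(A,b)$ asks for $x\ge0$ with $Ax+b\ge0$ and $x^T(Ax+b)=0$. It is called monotone if $A$ is positive semi-definite; symmetry is not required. When the data depend on a random vector $\omega$ with distribution $\mathcal P$ and support $\Omega\subseteq R^m$, one obtains the *stochastic linear complementarity problem* (SLCP)
$$x\ge0,\quad y(x,\omega):=M(\omega)x+q(\omega)\ge0,\quad x^Ty(x,\omega)=0,\qquad\omega\in\Omega. \tag{1.1}$$
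Let $S(\omega)$ be the solution set in scenario $\omega$, and put
$$D(x,\omega):=\mathrm{dist}(x,S(\omega)).$$
Two standard formulations select a decision before $\omega$ is observed.

• **Expected Value (EV) Formulation** [7]: Solve LCP$(E[M(\omega)],E[q(\omega)])$.

• **Expected Residual Minimization (ERM) Formulation** [3]: Solve
$$\min_{x\in R^n_+}\ f(x):=E\Big[\sum_{i=1}^n\phi(x_i,y_i(x,\omega))^2\Big]. \tag{1.2}$$

Here $\phi$ is an NCP function, that is, its zeros are the pairs $(a,b)\ge0$ with $ab=0$. Unless stated otherwise, we use the penalized Fischer-Burmeister function [2]
$$\phi(a,b)=\lambda\big(a+b-\sqrt{a^2+b^2}\big)+(1-\lambda)[a]_+[b]_+,\qquad\lambda\in(0,1).$$

Chen, Zhang and Fukushima [4, Theorem 3.2] proved the following. If $\Omega$ is finite and every scenario is monotone and solvable, then there is $\beta>0$ such that
$$E[D(x,\omega)]\le\beta\sqrt{f(x)},\qquad x\in R^n_+. \tag{1.3}$$
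This inequality underlies their interpretation of ERM solutions as robust decisions. It comes from averaging a deterministic error bound derived from that of Mangasarian and Ren [11]. Related bounds under $R_0$- and $P$-type hypotheses appear in [6, 10].

Averaging does not work for continuous distributions, because the deterministic constants need not be integrable. For instance, let $n=1$, $M=0$ and $q=\omega$, with $\omega$ uniform on $[0,1]$. Testing at $x=1$ shows that the constant of scenario $\omega$ is at least $1/\omega$. This only defeats the method of proof, but (1.3) itself can also fail.

**Example 1.1** *Let $\omega$ be uniform on the unit disc in $R^2$, let $n=4$, and put*
$$M(\omega)=\begin{pmatrix}I&B(\omega)\\-B(\omega)^T&0\end{pmatrix},\quad B(\omega)=\begin{pmatrix}-2\omega_1&1+\omega_2\\1-\omega_2&-2\omega_1\end{pmatrix},\quad q(\omega)=(1-\omega_2,0,0,0)^T.$$
*Every scenario is monotone and is solved by $x=0$. In Section 4.2 we shall see that $x(s)=(0,0,s,s^2)^T$ satisfies $E[D(x(s),\omega)]\ge cs^4$ and $\sqrt{f(x(s))}\le Cs^{9/2}$ for small $s>0$.*

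In this paper we study the more general inequality
$$\big(E[D(x,\omega)^p]\big)^{1/p}\le\beta\sqrt{f(x)},\qquad x\in R^n_+. \tag{1.4}$$
We assume that $n\ge2$, the data are affine in $\omega$, all scenarios are monotone, (1.2) is solvable, and $E[D(0,\omega)^p]<\infty$. For Gaussian distributions, and for uniform distributions on polytopes, we show that (1.4) holds for all such problems exactly when $p\le2$. Thus (1.3) survives, and it even holds in mean square. For smooth, positively curved convex bodies, the exact range is $p\le2(m+1)/(m+1+2\lfloor n/2\rfloor)$. In particular, under these assumptions, $n=4$ is the smallest dimension in which (1.3) can fail on a disc.

Error bounds for uncertain linear inequalities have also been studied in robust optimization [5]. Those bounds compare the distance to the set of points feasible for *all* scenarios with the *worst-case* residual. In (1.4) the nearest solution may depend on the scenario, and a rare violation contributes little to the residual, so different estimates are needed. Our proof for smooth bodies uses facial reduction, due to Borwein and Wolkowicz [1]. The idea of following a residual through the reduction steps is due to Sturm [12], and chains of degenerate conic constraints are familiar from his examples. The additional idea here is to leave a reduction step unfinished whenever it affects only a sufficiently unlikely set of scenarios.

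The remaining sections are arranged as follows. Section 2 states the main theorem and reduces its positive part to random linear inequalities. Section 3 proves the error bounds. Section 4 constructs problems showing that they are sharp.

We write $\|\cdot\|$ for the Euclidean norm, $[z]_\pm=\max(0,\pm z)$ componentwise, and $\|Z\|_{L^p}=(E|Z|^p)^{1/p}$. For $p<1$, the last expression satisfies the triangle inequality up to a constant factor. The space of affine functions of $\omega$ is denoted by $\mathcal A$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the data, $\mathcal P$, $\lambda$ and $p$, but not on the points $x,z$ or the parameters $\epsilon,s$.

## 2 Admissible exponents

A *convex body* is a compact convex set with nonempty interior. We call it *smooth* if $m\ge2$ and its boundary is of class $C^2$ with everywhere positive Gaussian curvature. We say that $\mathcal P$ is *nearly uniform* on a convex body $\Omega$ if its density lies between two positive constants on $\Omega$ and vanishes elsewhere. Throughout, $\mathcal P$ is either nearly uniform on a convex body or nondegenerate Gaussian. In the latter case $\Omega=R^m$.

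**Assumption I.** $M(\cdot)$ and $q(\cdot)$ are affine, $M(\omega)$ is positive semi-definite for every $\omega\in\Omega$, $S(\omega)\neq\emptyset$ almost surely, and (1.2) has a solution.

The last condition holds, for example, when the EV formulation has a nonempty bounded solution set [4, Corollary 2.2].

We call $p>0$ *admissible* for $(\mathcal P,n)$ if every SLCP in $n$ variables that satisfies Assumption I and $E[D(0,\omega)^p]<\infty$ obeys (1.4) for some $\beta$. The constant $\beta$ may depend on the problem. The moment condition is necessary for (1.4), as one sees by taking $x=0$.

**Theorem 2.1** *Let $n\ge2$ and $k=\lfloor n/2\rfloor$.*

1. *If $\mathcal P$ is nondegenerate Gaussian, or nearly uniform on a polytope, then $p$ is admissible if and only if $p\le2$.*
2. *If $\mathcal P$ is nearly uniform on a convex body that is not a polytope, then $p=2$ is not admissible.*
3. *If $\mathcal P$ is nearly uniform on a smooth body, then $p$ is admissible if and only if*
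$$p\le p^*:=\frac{2(m+1)}{m+1+2k}.$$

The positive assertions follow from Lemma 2.2 and Theorems 3.1–3.3. The negative ones are contained in Theorems 4.1 and 4.2.

**Remark 2.1** *Solvability of (1.2) cannot be omitted. Let $\omega$ be uniform on $[0,1]$ and $y(x,\omega)=(-\omega x_2,\ \omega x_1-1)^T$. At $x=(t,0)^T$ with $t\ge1$, we have $f(x)=4\lambda^2/(3t)$ and $D(x,\omega)=[1/\omega-t]_+$. For $2/3<p<1$, the moment condition holds and $\|D(x,\cdot)\|_{L^p}=ct^{1-1/p}$. Hence (1.4) fails as $t\to\infty$.*

We shall use Hoffman's bound repeatedly.

**Lemma 2.1** [8] *If $X=\{z\mid Gz\ge g\}$ is a nonempty polyhedron, then $\mathrm{dist}(z,X)\le C\|[Gz-g]_-\|$ for all $z$.*

A *consistent system of type $(d,N)$* consists of a polyhedron $X\subseteq R^d$ and affine maps $\ell_1,\dots,\ell_N:R^d\to\mathcal A$ such that, for some $z^*\in X$, all the functions $\ell_i(z^*)$ are nonnegative on $\Omega$. We write $\ell_i(z,\omega)$ for the value of $\ell_i(z)$ at $\omega$, and set
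$$X(\omega):=\{z\in X\mid \ell_i(z,\omega)\ge0,\ i=1,\dots,N\},\qquad\rho(z):=\Big(\sum_{i=1}^NE\big[[\ell_i(z,\omega)]_-^2\big]\Big)^{1/2}.$$
The function $\rho$ is Lipschitz continuous. The analogue of (1.4) for such a system is
$$\|\mathrm{dist}(z,X(\cdot))\|_{L^p}\le C\rho(z),\qquad z\in X. \tag{2.1}$$
If (2.1) holds for one exponent, it holds for all smaller ones.

**Lemma 2.2** *If (2.1) holds for every consistent system of type $(d,N)$ with $d+N=n$, then $p$ is admissible for $(\mathcal P,n)$.*

Proof: Since $\mathcal P$ has a density, both $\|\ell\|_{L^1}$ and $\|\ell1_{\Omega_0}\|_{L^2}$ are norms on $\mathcal A$ whenever $\mathcal P(\Omega_0)>0$. They are equivalent to $\|\ell\|_{L^2}$, because $\mathcal A$ is finite-dimensional. The Paley-Zygmund inequality then gives $\mathcal P\{|\ell|\ge c\|\ell\|_{L^2}\}\ge c$ for all $\ell\in\mathcal A$.

The two terms of $\phi$ never have opposite signs, and the first has modulus at least $c|\min(a,b)|$ by [13]. Hence
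$$[b]_-+a[b]_++\min(a,|b|)\le C|\phi(a,b)|,\qquad a\ge0.$$
Fix $x\ge0$, and write $\eta=\sqrt{f(x)}$ and $y_i(x)=y_i(x,\cdot)\in\mathcal A$. For every $i$ we obtain
$$\|[y_i(x)]_-\|_{L^2}+\|x_i[y_i(x)]_+\|_{L^2}+\min(x_i,\|y_i(x)\|_{L^2})\le C\eta. \tag{2.2}$$
There are two cases.

(i) Suppose that $f(x^*)=0$ for some $x^*\ge0$. By continuity, $x^*\in S(\omega)$ for every $\omega\in\Omega$. With $y=y(x,\omega)$ and $y^*=y(x^*,\omega)$, the inequality $(x-x^*)^T(y-y^*)\ge0$ gives
$$x^Ty^*+(x^*)^T[y]_+\le x^T[y]_++(x^*)^T[y]_-.$$
By (2.2), the right side has expectation at most $C\eta$. Thus $x_i\le C\eta$ whenever $y_i(x^*)\ne0$ in $\mathcal A$. Likewise, if $x_i^*>0$, then $\|y_i(x)\|_{L^1}\le C\eta$, and so $\|y_i(x)\|_{L^2}\le C\eta$. Using the last term of (2.2) for the remaining indices, we find an index set $I$ such that
$$x_i\le C\eta,\quad x_i^*=0\quad(i\in I),\qquad\|y_i(x)\|_{L^2}\le C\eta,\quad y_i(x^*)=0\quad(i\notin I).$$

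The polyhedron
$$X=\{z\ge0\mid z_I=0,\ y_i(z)=0\text{ in }\mathcal A\text{ for }i\notin I\}$$
contains $x^*$ and lies in a coordinate subspace of dimension $n-|I|$. With $\ell_i=y_i$ for $i\in I$, it forms a consistent system of type $(n-|I|,|I|)$, and $X(\omega)\subseteq S(\omega)$. Lemma 2.1 gives $z\in X$ with $\|z-x\|\le C\eta$. Then $\rho(z)\le C\eta$ and
$$D(x,\omega)\le\|x-z\|+\mathrm{dist}(z,X(\omega)).$$
There are only finitely many sets $I$, so (2.1) implies (1.4).

(ii) Otherwise the minimum of $f$ is positive, and hence $1\le C\eta$. Choose $r$ such that $\Omega_0=\{\omega\in\Omega\mid D(0,\omega)\le r\}$ has positive probability. For $\omega\in\Omega_0$, take $u\in S(\omega)$ with $\|u\|\le r$. Suppressing $\omega$, we expand the inequalities $x^TMx\ge0$ and
$$0\le(x-2u)^TM(x-2u)=(x-2u)^T\big(y-2(Mu+q)+q\big).$$
This yields
$$-x^T[y]_+-2r(\|[y]_-\|+\|q\|)\le q^Tx\le x^T[y]_+.$$
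By (2.2) and the equivalence of norms, $\|q(\cdot)^Tx\|_{L^2}\le C\eta$.

Put $\ell_i(z)=(M(\cdot)z)_i$. By (2.2) and $1\le C\eta$, we have $\|[\ell_i(x)]_-\|_{L^2}\le C\eta$ for all $i$. Moreover, there is a set $I$ with $x_i\le C\eta$ for $i\in I$ and $\|\ell_i(x)\|_{L^2}\le C\eta$ for $i\notin I$. The cone
$$X=\{z\ge0\mid z_I=0,\ q(\cdot)^Tz=0,\ \ell_i(z)=0\text{ for }i\notin I\},$$
together with the maps $\ell_i$, $i\in I$, is a consistent system of type $(n-|I|,|I|)$ with $z^*=0$. As before, there is $z\in X$ with $\|z-x\|+\rho(z)\le C\eta$.

Every $e\in X(\omega)$ satisfies $e\ge0$, $Me\ge0$ and $q^Te=e^TMe=0$. Positive semi-definiteness then gives $(M+M^T)e=0$, and so $S(\omega)+e\subseteq S(\omega)$. Therefore
$$D(x,\omega)\le D(0,\omega)+\|x-z\|+\mathrm{dist}(z,X(\omega)).$$
Each term on the right has $L^p$ norm at most $C\eta$. ∎

## 3 Error bounds

In this section we fix a consistent system of type $(d,N)$ and prove (2.1). When $\Omega$ is a convex body, let
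$$v(\ell):=\max_{\omega\in\Omega}[\ell(\omega)]_-$$
be the largest violation of $\ell\in\mathcal A$. The first lemma says that a constraint whose largest violation far exceeds its residual is rarely close to being active.

**Lemma 3.1** *Let $\mathcal P$ be nearly uniform on a convex body, and let $K>0$. There is $C$ such that*
$$v(\ell)^2\,\mathcal P\{\ell\le Kv(\ell)\}\le CE\big[[\ell]_-^2\big],\qquad\ell\in\mathcal A.$$

Proof: Suppose that $v=v(\ell)>0$, and choose $w\in\Omega$ with $\ell(w)=-v$. The homothety with center $w$ and ratio $1/(2K+2)$ maps $\Omega\cap\{\ell\le Kv\}$ into $\Omega\cap\{\ell\le-v/2\}$. Comparing volumes gives $\mathcal P\{\ell\le Kv\}\le C\mathcal P\{\ell\le-v/2\}$. Markov's inequality completes the proof. ∎

### 3.1 Polytopes

**Theorem 3.1** *If $\mathcal P$ is nearly uniform on a polytope, then (2.1) holds with $p=2$.*

Proof: Fix $z\in X$, and order the constraints so that $v_i=v(\ell_i(z))$ is nonincreasing in $i$. Nonnegativity on $\Omega$ is equivalent to nonnegativity at its finitely many vertices. Hence Lemma 2.1 gives, for each $j$, a point $z^j\in X$ such that
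$$\|z^j-z\|\le Cv_j,\qquad\ell_i(z^j)\ge0\text{ on }\Omega\quad(i\ge j).$$
Put $z^{N+1}=z$ and $v_{N+1}=0$. There is $K$, independent of $z$, such that $|\ell_i(z^j)-\ell_i(z)|\le Kv_j$ on $\Omega$ for all $i,j$.

Given $\omega\in\Omega$, let $j$ be the largest index with $z^j\in X(\omega)$. It exists because $z^1\in X(\omega)$. If $j\le N$, then $z^{j+1}$ violates some constraint $i\le j$ at $\omega$. For this $i$ we have $\ell_i(z,\omega)\le Kv_{j+1}\le Kv_i$ and $\mathrm{dist}(z,X(\omega))\le Cv_j\le Cv_i$. Thus, in all cases,
$$\mathrm{dist}(z,X(\omega))^2\le C\sum_{i=1}^Nv_i^2\,1_{\{\ell_i(z,\omega)\le Kv_i\}}.$$
Taking expectations and applying Lemma 3.1 gives (2.1). ∎

### 3.2 Gaussian distributions

**Theorem 3.2** *If $\mathcal P$ is nondegenerate Gaussian, then (2.1) holds with $p=2$.*

Proof: After an affine change of variables, $\omega$ is standard Gaussian. An affine function is nonnegative on $R^m$ exactly when it is a nonnegative constant, and this is a polyhedral condition. We use induction on $N$, the case $N=0$ being trivial.

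Fix $z\in X$, and let $\mu_i$ and $\sigma_i$ be the mean and standard deviation of $\ell_i(z)$. Let $K\ge\sqrt{2N}$ be a constant, independent of $z$, to be chosen below.

Suppose first that $\mu_i\le K\sigma_i$ for some $i$. By homogeneity and compactness,
$$\|\ell_i(z)\|_{L^2}\le C\|[\ell_i(z)]_-\|_{L^2}\le C\rho(z).$$
By Lemma 2.1, $z$ is within $C\rho(z)$ of a point $z'$ of the polyhedron $X'=\{\zeta\in X\mid\ell_i(\zeta)\ge0\text{ on }R^m\}$, which contains $z^*$. Since $\rho(z')\le C\rho(z)$, the induction hypothesis for $X'$ and the other $N-1$ constraints gives the bound at $z$.

Now suppose that $\mu_i>K\sigma_i$ for all $i$, and put $r_i=\mu_i/\sigma_i\in(K,\infty]$. Order the constraints so that $\sigma_1\ge\dots\ge\sigma_N$. Lemma 2.1 gives $z^j\in X$ such that $\ell_j(z^j),\dots,\ell_N(z^j)$ are nonnegative constants and $\|z^j-z\|\le C\sigma_j$. This constant does not depend on $K$. We may therefore choose $K$ so large that $\ell_j(z^j)\ge\mu_j/2$.

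Fix $\omega$. Starting from $\zeta^{N+1}=z$, define for $j=N,\dots,1$
$$e_j=[\ell_j(\zeta^{j+1},\omega)]_-,\qquad\theta_j=\frac{e_j}{e_j+\mu_j/2},\qquad\zeta^j=(1-\theta_j)\zeta^{j+1}+\theta_jz^j.$$
Then $\zeta^j\in X$ satisfies constraints $j,\dots,N$ at $\omega$. The numbers $\Delta_j=\|\zeta^j-z\|$ satisfy
$$\Delta_j\le\Delta_{j+1}+Ce_j/r_j,\qquad e_j\le[\ell_j(z,\omega)]_-+C(1+\|\omega\|)\Delta_{j+1}.$$
With $\bar r_j=\min_{i\le j}r_i$, it follows that
$$\mathrm{dist}(z,X(\omega))\le\Delta_1\le C\sum_{j=1}^N[\ell_j(z,\omega)]_-\,(1+\|\omega\|/\bar r_j)^N. \tag{3.1}$$

Terms with $\sigma_j=0$ vanish. For any other term, rotate the coordinates $\omega=(\omega_1,\omega')$ so that $\ell_j(z,\omega)=\sigma_j(r_j-\omega_1)$. When $t=\omega_1-r_j\ge0$, we have
$$1+\|\omega\|/\bar r_j\le(r_j/\bar r_j)(2+t)(1+\|\omega'\|).$$
For fixed $\nu\ge0$, rescaling $t$ by $r$ shows that
$$cr^{-3}e^{-r^2/2}\le\int_0^\infty t^2(2+t)^\nu e^{-(r+t)^2/2}dt\le Cr^{-3}e^{-r^2/2},\qquad r\ge1. \tag{3.2}$$
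Choose $i\le j$ with $r_i=\bar r_j$. The second moment of the $j$th term in (3.1) is then at most
$$C\sigma_j^2(r_j/r_i)^{2N}r_j^{-3}e^{-r_j^2/2}\le C\sigma_i^2r_i^{-3}e^{-r_i^2/2}\le CE\big[[\ell_i(z,\omega)]_-^2\big].$$
The first inequality holds because $\sigma_j\le\sigma_i$ and $r^{2N-3}e^{-r^2/2}$ decreases for $r\ge\sqrt{2N}$. The second is (3.2) with $\nu=0$. Summing over $j$ gives (2.1). ∎

### 3.3 Smooth bodies

Let $\Omega$ be smooth, and let $w\in\partial\Omega$ have inner unit normal $\nu$. Write $\omega=w+\xi+h\nu$ with $\xi\perp\nu$. Every $\ell\in\mathcal A$ has a unique representation
$$\ell(\omega)=\ell(w)+b^T\xi+ah,\qquad b\perp\nu.$$
We call $a$ and $b$ the *coefficients of $\ell$ at $w$*. They depend linearly on $\ell$. The supporting hyperplane at $w$ is unique. Hence an affine function that is nonnegative on $\Omega$ and vanishes at $w$ is a nonnegative multiple of $h$.

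**Lemma 3.2** *Let $\mathcal P$ be nearly uniform on a smooth body, and fix $w\in\partial\Omega$. There is $C$ such that the following hold for all $\epsilon\in(0,1]$, $\tau>0$ and $\ell\in\mathcal A$, where $a,b$ are the coefficients of $\ell$ at $w$.*

1. *If $\ell(w)=0$ and $\|b\|\le3\epsilon a$, then $\mathcal P\{\ell<0\}\le C\epsilon^{m+1}$.*
2. *If $v(\ell)\le\tau$, $|\ell(w)|\le\tau$ and $\|b\|>\epsilon a$, then $[a]_-\le C\tau$ and $\|b\|\le C\tau/\epsilon$.*

Proof: By smoothness, $\Omega$ contains a ball of some radius $r$ and is contained in a ball of some radius $r'$, both tangent to $\partial\Omega$ at $w$.

The outer ball gives $\|\xi\|^2\le2r'h$ on $\Omega$. In the first assertion, $\ell(\omega)<0$ therefore implies $h<3\epsilon\sqrt{2r'h}$. Hence $h\le18r'\epsilon^2$ and $\|\xi\|\le6r'\epsilon$. These points of $\Omega$ have total volume at most $C\epsilon^{m+1}$.

For the second assertion, put $t=\ell(w)+\tau\in[0,2\tau]$. Since $\ell+\tau\ge0$ on the inner ball,
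$$t+ra\ge r\sqrt{\|b\|^2+a^2}.$$
This gives $a\ge-\tau/r$. Squaring gives $(r\|b\|)^2\le t^2+2tra\le4\tau^2+4\tau r\|b\|/\epsilon$, and so $r\|b\|\le6\tau/\epsilon$. ∎

**Theorem 3.3** *Let $\mathcal P$ be nearly uniform on a smooth body, and let $k\ge\min(d,N)$. Then (2.1) holds with $p=2(m+1)/(m+1+2k)$.*

Proof: Fix $z\in X$, and write $\rho=\rho(z)$ and $v_i=v(\ell_i(z))$. We may assume $\rho>0$, since otherwise $z\in X(\omega)$ for all $\omega\in\Omega$. For every $\epsilon\in(0,1]$ we shall construct $z'\in X$ with
$$\|z'-z\|\le C\rho\,\epsilon^{-k-(m+1)/2},\qquad\mathcal P\{z'\notin X(\omega)\}\le C\epsilon^{m+1}. \tag{3.3}$$
Moreover, as $\epsilon$ varies, $z'$ will take at most $J$ values, where $J$ does not depend on $z$.

We first check that this suffices. Let $\Delta(\omega)$ be the least distance from $z$ to one of these points lying in $X(\omega)$, with $\Delta(\omega)=\infty$ if there is none. Since $k+(m+1)/2=(m+1)/p$, (3.3) gives
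$$\mathcal P\{\Delta\ge t\}\le C(\rho/t)^p,\qquad t>0.$$
Thus $\Delta$ is finite almost surely. It takes at most $J$ finite values, and each contributes at most $C\rho^p$ to $E[\Delta^p]$. As $\mathrm{dist}(z,X(\omega))\le\Delta(\omega)$, we obtain (2.1).

*Step 1: States.* Write $X=\{u\mid Gu\ge g\}$ and put
$$Y_0=\{(u,t)\in R^{d+1}\mid Gu\ge tg,\ t\ge0\},\qquad\bar\zeta=(z,1),\qquad\zeta^*=(z^*,1).$$
Let $L_i:R^{d+1}\to\mathcal A$ be the linear map that sends $(u,1)$ to $\ell_i(u)$. We denote the value of $L_i(\zeta)$ at $\omega$ by $L_i(\zeta,\omega)$. Set $\tau_0=\rho\,\epsilon^{-(m+1)/2}$.

A *state* consists of a polyhedral cone $Y\subseteq Y_0$, a number $\tau\ge\tau_0$ with $\mathrm{dist}(\bar\zeta,Y)\le\tau$, and one of the following labels for each index $i$.

- *Waiting*: no condition is imposed.
- *Active*: $v_i\le\tau$.
- *Tangent at $w_i\in\partial\Omega$*: $L_i(\zeta,w_i)=0$ for all $\zeta\in Y$, and the coefficients $a_i,b_i$ of $\ell_i(z)$ at $w_i$ satisfy $\|b_i\|\le\epsilon a_i$.
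- *Settled*: $L_i(\zeta)\ge0$ on $\Omega$ for all $\zeta\in Y$.

The conditions attached to the labels persist when $Y$ shrinks or $\tau$ increases. The cone and the labels, including the points $w_i$, form the *configuration* of the state. For the moment, constants may depend on the configuration. Constants by which we multiply $\tau$ are taken to be at least one.

For $w\in\partial\Omega$, let $Y[i,w]$ be the polyhedral cone of those $\zeta\in Y$ for which $L_i(\zeta)$ is a nonnegative multiple of the height function $h$ at $w$. If $a,b$ are the coefficients of $\ell_i(z)$ at $w$, Lemma 2.1 gives
$$\mathrm{dist}(\bar\zeta,Y[i,w])\le C\big(\tau+|\ell_i(z,w)|+\|b\|+[a]_-\big). \tag{3.4}$$

*Step 2: An alternative.* Let $F$ be the set of active indices. At least one of the following holds.

(A) Some $\hat\zeta\in Y$ satisfies $L_i(\hat\zeta)\ge1$ on $\Omega$ for all $i\in F$.

(B) There are $i\in F$ and $w\in\partial\Omega$ such that
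$$|L_i(\zeta,w)|\le C\max_{j\in F}v(L_j(\zeta)),\qquad\zeta\in Y. \tag{3.5}$$

If $F=\emptyset$, then (A) is trivial. Otherwise, consider the compact convex hull of the linear functionals $L_i(\cdot,w)$ with $i\in F$ and $w\in\partial\Omega$. If it misses the polar cone of $Y$, strict separation gives (A), because an affine function attains its minimum over $\Omega$ on $\partial\Omega$. If it meets the polar cone, some finite combination of these functionals with positive weights is nonpositive on $Y$. At any $\zeta$, each functional in the combination is at least $-\max_{j\in F}v(L_j(\zeta))$. Hence each of them satisfies (3.5).

For every configuration we fix one valid alternative and its witness, $\hat\zeta$ or $(i,w)$. These choices do not depend on $z$ or $\epsilon$.

*Step 3: The procedure.* Suppose that the alternative is (B), and let $a,b$ be the coefficients of $\ell_i(z)$ at $w$. Applying (3.5) to the projection of $\bar\zeta$ onto $Y$ gives $|\ell_i(z,w)|\le C\tau$. We make one of two moves.

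(B1) If $\|b\|\le\epsilon a$, replace $Y$ by $\{\zeta\in Y\mid L_i(\zeta,w)=0\}$ and label $i$ tangent at $w$. By Lemma 2.1, replacing $\tau$ by $C\tau$ gives a state.

(B2) If $\|b\|>\epsilon a$, Lemma 3.2 gives $[a]_-\le C\tau$ and $\|b\|\le C\tau/\epsilon$. Replace $Y$ by $Y[i,w]$ and label $i$ settled. If the $b$-coefficient of $L_i(\zeta)$ at $w$ vanishes for every $\zeta$ in the old cone, then $\|b\|\le C\tau$, and by (3.4) it suffices to replace $\tau$ by $C\tau$. Otherwise we replace $\tau$ by $C\tau/\epsilon$ and call the move *expensive*. An expensive move lowers the dimension of the cone.

Suppose instead that the alternative is (A). Let $\zeta'$ be the projection of $\bar\zeta$ onto the closed convex cone
$$Z=\{\zeta\in Y\mid L_i(\zeta)\ge0\text{ on }\Omega,\ i\in F\}.$$
Projecting $\bar\zeta$ onto $Y$ and adding $C\tau\hat\zeta$ produces a point of $Z$. Hence $\|\zeta'-\bar\zeta\|\le C\tau$. Consequently there is $K\ge1$, depending only on the configuration, with two properties. Passing from $\bar\zeta$ to $\zeta'$ changes every $L_i$ by at most $K\tau$ on $\Omega$. For a tangent index, it also changes each of the two coefficients at $w_i$ by at most $K\tau$. We take the first applicable action below.

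(A1) If a waiting index has $v_i\le K\tau$, label it active and replace $\tau$ by $K\tau$.

(A2) If a tangent index has $\|b_i\|\le2K\tau$, replace $Y$ by $Y[i,w_i]$ and label it settled. Here $a_i\ge0$ and $|\ell_i(z,w_i)|\le C\tau$. By (3.4), it suffices to replace $\tau$ by $C\tau$.

(A3) Otherwise stop, with output $\zeta'$.

Every move advances one label in the order waiting, active, tangent, settled. So the procedure stops after at most $3N$ moves. We claim that its output satisfies
$$\mathcal P\{L_i(\zeta',\omega)<0\text{ for some }i\}\le C\epsilon^{m+1}. \tag{3.6}$$
Active and settled constraints hold on all of $\Omega$. A waiting index has $v_i>K\tau\ge\tau_0$, so Lemma 3.1 gives
$$\mathcal P\{L_i(\zeta',\omega)<0\}\le\mathcal P\{\ell_i(z,\omega)\le v_i\}\le C\rho^2/\tau_0^2=C\epsilon^{m+1}.$$
A tangent index has $K\tau<\|b_i\|/2\le a_i/2$. The coefficients $a',b'$ of $L_i(\zeta')$ at $w_i$ therefore satisfy
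$$\|b'\|\le\tfrac32\|b_i\|\le\tfrac32\epsilon a_i\le3\epsilon a'.$$
Since $L_i(\zeta',w_i)=0$, the first part of Lemma 3.2 applies. This proves (3.6).

*Step 4: Two runs.* Run the procedure from $Y=Y_0$ and $\tau=\tau_0$, with all indices waiting. Throughout this run, $\zeta^*\in Y$. Indeed, every $L_j(\zeta^*)$ is nonnegative on $\Omega$. Whenever the cone is cut at a pair $(i,w)$, either (3.5) or the tangent label shows that $L_i(\zeta^*,w)=0$. Hence $\zeta^*\in Y[i,w]$.

Let $k_1$ be the number of expensive moves, $\tau_1$ the final value of $\tau$, and $(z^1,t_1)$ the output. Then
$$\|z^1-z\|+|t_1-1|\le C\tau_1,\qquad\tau_1\le C\tau_0\epsilon^{-k_1}.$$

Now keep the final labels, intersect the final cone with $\{t=0\}$, and replace $\tau$ by $C\max(\tau_1,1)$. By Lemma 2.1, this is a state. The dimension of the cone has dropped, because $\zeta^*$ has been removed. Run the procedure again. If it makes $k_2$ expensive moves, its output $(z^2,0)$ satisfies
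$$\|z^2-z\|\le C\max(\tau_1,1)\epsilon^{-k_2}.$$
Each expensive move settles a new index, so $k_1+k_2\le N$. Counting dimensions gives $k_1+1+k_2\le d+1$. Thus $k_1+k_2\le k$.

The two runs and the restart make at most $3N+1$ changes of configuration. Each configuration has a finite list of possible successors, independent of $z$ and $\epsilon$. Only finitely many configurations can therefore occur, and all the constants above are uniform in $z$ and $\epsilon$.

*Step 5: Return to $t=1$.* Put
$$z'=\begin{cases}z^1+(1-t_1)z^*,&t_1\le1,\\ t_1^{-1}z^1+(1-t_1^{-1})z^2,&t_1>1.\end{cases}$$
In both cases $(z',1)$ is a nonnegative combination of $(z^1,t_1)$, $(z^2,0)$ and $\zeta^*$. Hence $z'\in X$, and (3.6) for the two outputs gives the second inequality in (3.3).

If $t_1\le1$, then $\|z'-z\|\le C\tau_1$. If $t_1>1$, then $1-t_1^{-1}\le C\min(\tau_1,1)$, and so
$$\|z'-z\|\le C\tau_1+C\min(\tau_1,1)\max(\tau_1,1)\epsilon^{-k_2}\le C\tau_0\epsilon^{-k_1-k_2}.$$
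This gives the first inequality in (3.3). Finally, $z'$ is determined by $z$ and the two final configurations. It therefore takes a bounded number of values as $\epsilon$ varies. ∎

Since $d+N=n$ implies $\min(d,N)\le\lfloor n/2\rfloor$, Lemma 2.2 now gives all the positive assertions of Theorem 2.1.

## 4 Lower bounds

The examples of this section have the form
$$M(\omega)=\begin{pmatrix}I&B(\omega)\\-B(\omega)^T&0\end{pmatrix},\qquad q(\omega)=\begin{pmatrix}b(\omega)\\0\end{pmatrix}, \tag{4.1}$$
where the square matrix $B(\omega)$ and the vector $b(\omega)$ are affine in $\omega$, and $b\ge0$ on $\Omega$. This is the KKT system of the strongly convex quadratic program
$$\min\ \tfrac12\|z\|^2+b(\omega)^Tz\quad\text{s.t.}\quad B(\omega)^Tz\le0,\ z\ge0.$$

**Lemma 4.1** *The problem (4.1) satisfies Assumption I, and $D(0,\omega)=0$ on $\Omega$. Moreover,*
$$S(\omega)=\{(0,u)\mid u\ge0,\ B(\omega)u+b(\omega)\ge0\},$$
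*and $f(0,u)=4\lambda^2E\|[B(\omega)u+b(\omega)]_-\|^2$ for $u\ge0$.*

Proof: For $x=(z,u)$ we have $x^TMx=\|z\|^2$ and $x^Ty=\|z\|^2+b^Tz$. Thus $M$ is positive semi-definite, and every solution has $z=0$. When $z=0$, we have $y=(Bu+b,0)$. The assertions follow from $b\ge0$ and $\phi(0,t)=-2\lambda[t]_-$. ∎

An example extends to any larger dimension by appending coordinates with $y_i=x_i$.

### 4.1 Exponents $p\ge2$

**Theorem 4.1** *Let $n\ge2$. If $\mathcal P$ is nondegenerate Gaussian or nearly uniform on a convex body, then no $p>2$ is admissible. If $\mathcal P$ is nearly uniform on a convex body that is not a polytope, then $p=2$ is not admissible either.*

Proof: We use (4.1) with scalar $B$ and $b$, at the points $x(s)=(0,s)$ with $s\downarrow0$.

Let $p>2$ and let $\Omega$ be a convex body. Take $B=-1$ and $b=\omega_1-\min_\Omega\omega_1$. Then $D(x(s),\omega)=[s-b]_+$, and Hölder's inequality gives
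$$0<\sqrt{f(x(s))}=2\lambda\|D(x(s),\cdot)\|_{L^2}\le2\lambda\,\mathcal P\{b<s\}^{1/2-1/p}\|D(x(s),\cdot)\|_{L^p}.$$
Since $\mathcal P\{b<s\}\to0$, (1.4) fails.

In the Gaussian case, standardize $\omega$ and take $B=-\omega_1$ and $b=1$. Put $r=1/s$. By (3.2), $f(x(s))\le Ce^{-r^2/2}$. For $r+1\le\omega_1\le r+2$ we have $D(x(s),\omega)\ge1/(r(r+1))$. Hence
$$\|D(x(s),\cdot)\|_{L^p}\ge cr^{-2}e^{-(r+2)^2/(2p)},$$
and (1.4) again fails for $p>2$.

Finally, let $\Omega$ be a convex body that is not a polytope, so that $m\ge2$. By a theorem of Klee [9], a convex body all of whose two-dimensional projections are polygons is a polytope. Thus some planar projection $\Omega'$ of $\Omega$ has infinitely many extreme points. A sequence of them converges to a point $w$ from one side along $\partial\Omega'$.

Choose affine coordinates $(g_1,g_0)$ centered at $w$ so that $g_0\ge0$ on $\Omega'$ and the tangent ray on that side is $\{g_0=0,\ g_1>0\}$. Along the sequence, eventually $g_1>0$, and $g_0/g_1\to0$. The ray contains no point of $\Omega'$, since otherwise the boundary on that side of $w$ would begin with a segment.

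Regard $g_0,g_1$ as affine functions of $\omega$. For every $s>0$, the set $A_s=\{\omega\in\Omega\mid g_0<sg_1\}$ is nonempty and relatively open, so it has positive probability. By compactness, $t_s:=\sup_{A_s}g_1\to0$. Take $B=-g_1$ and $b=g_0$. On $A_s$,
$$D(x(s),\omega)=s-g_0/g_1\ge[g_0-sg_1]_-/t_s.$$
Thus $\|D(x(s),\cdot)\|_{L^2}\ge\sqrt{f(x(s))}/(2\lambda t_s)>0$, and (1.4) fails for $p=2$. ∎

### 4.2 Smooth bodies

We now construct a problem that realizes all $k$ factors $1/\epsilon$ allowed in the proof of Theorem 3.3. It is built from a positive semi-definite $2\times2$ matrix that is nearly singular on a fixed fraction of each small cap around one boundary point.

**Lemma 4.2** *Let $\mathcal P$ be nearly uniform on a smooth body, and let $\kappa>1$. There are $g_0,g_1,g_2\in\mathcal A$ with the following properties, where $\Gamma=\{\omega\in\Omega\mid g_1>0,\ g_0g_2\le\kappa g_1^2\}$ and $s>0$ is sufficiently small.*

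1. *The matrix $H=\begin{pmatrix}g_0&g_1\\g_1&g_2\end{pmatrix}$ is positive semi-definite on $\Omega$.*
2. *$\mathcal P\{g_0\le s^2\}\le Cs^{m+1}$.*
3. *$\mathcal P(\Gamma\cap\{g_0\le sg_1/2\})\ge cs^{m+1}$.*
4. *$E[\omega]\in\Gamma$.*

Proof: Choose affine coordinates $(\xi,h)\in R^{m-1}\times R$ centered at a boundary point, in which the boundary near the origin is $h=\|\xi\|^2+o(\|\xi\|^2)$ and $h>0$ on $\Omega\setminus\{0\}$. Fix $\theta>1$ with $\theta^5\le\kappa$. On $\Omega$ we have $\xi_1^2\le\theta h$ when $h$ is small. Hence $\xi_1^2\le h(\theta+Kh)$ on all of $\Omega$ for some $K>0$. For $\Lambda\ge0$, put
$$g_0=h,\qquad g_1=\xi_1+\Lambda h,\qquad g_2=\theta+Kh+2\Lambda\xi_1+\Lambda^2h.$$
For $\Lambda=0$, the matrix $H$ is positive semi-definite on $\Omega$. Changing $\Lambda$ is a congruence that preserves the determinant. This proves property 1. Property 2 follows from the local equation of the boundary.

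The point $E[\omega]$ is interior to $\Omega$, so $h>0$ there. At this point $g_1\to\infty$ as $\Lambda\to\infty$, while $g_0g_2-g_1^2$ stays fixed. We fix $\Lambda$ so large that property 4 holds.

For small $\sigma>0$, the set
$$\{(\xi,h)\mid\sigma\le\xi_1\le2\sigma,\ \|\xi\|^2\le\theta\xi_1^2,\ \theta^2\xi_1^2\le h\le\theta^3\xi_1^2\}$$
lies in $\Omega$ and has volume $c\sigma^{m+1}$. On it, $g_1\ge\xi_1>0$ and $g_2\le\theta^2$. Therefore $g_0g_2\le\theta^5g_1^2$ and $g_0/g_1\le2\theta^3\sigma$. Taking $\sigma=s/(4\theta^3)$ proves property 3. ∎

**Theorem 4.2** *Let $\mathcal P$ be nearly uniform on a smooth body, let $n\ge2$, and put $k=\lfloor n/2\rfloor$. There is an SLCP in $n$ variables satisfying Assumption I for which the origin solves every scenario, the origin is the unique ERM solution, and the EV solution set is bounded. For this problem there are points $x(s)\ge0$, tending to $0$ as $s\downarrow0$, such that*
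$$f(x(s))\le Cs^{2k+m+3},\qquad\mathcal P\{D(x(s),\omega)\ge s/2\}\ge cs^{m+1} \tag{4.2}$$
*for all small $s>0$. In particular, no $p>p^*$ is admissible.*

Proof: We may assume that $n=2k$. For $\kappa\ge1$, consider the recursion
$$r_{k+1}=0,\qquad r_j=\frac1{2-\kappa r_{j+1}},\quad j=k,\dots,1.$$
For $\kappa=1$ it gives $r_j=(k+1-j)/(k+2-j)<1$. By continuity, we can fix $\kappa>1$ such that $0<r_j\le1$ for $j=1,\dots,k$. Take $g_0,g_1,g_2$ from Lemma 4.2, and define $B$ and $b$ in (4.1) by
$$(Bu+b)_j=g_0u_{j-1}-2g_1u_j+g_2u_{j+1},\quad j=1,\dots,k,\qquad u_0:=1,\quad u_{k+1}:=0. \tag{4.3}$$
Then $b=(g_0,0,\dots,0)^T\ge0$ on $\Omega$.

Let $\omega\in\Gamma$ and $(0,u)\in S(\omega)$. Since $H$ is positive semi-definite and $g_1>0$, we have $g_0>0$. By (4.3), the nonnegative numbers $w_j=u_j(g_1/g_0)^j$ satisfy
$$w_{j-1}-2w_j+\kappa w_{j+1}\ge0,\qquad w_0=1,\quad w_{k+1}=0.$$
Backward induction gives $w_j\le r_jw_{j-1}\le w_{j-1}$. Hence
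$$u_j\le(g_0/g_1)^j,\qquad j=1,\dots,k. \tag{4.4}$$
Because the data are affine, the EV solution set is $S(E[\omega])$. It is bounded by (4.4) and property 4 of Lemma 4.2. Since $f(0)=0$, every ERM solution solves all scenarios. By (4.4) and property 3, it must be the origin.

Put $x(s)=(0,u)$ with $u_j=s^j$ for $j=1,\dots,k$. On $\Gamma\cap\{g_0\le sg_1/2\}$, every solution has $u_1\le s/2$ by (4.4). Property 3 now gives the second inequality in (4.2).

At $x(s)$, each row $j<k$ of (4.3) equals $s^{j-1}(g_0-2sg_1+s^2g_2)$, which is nonnegative on $\Omega$. The last row equals
$$s^{k-1}(g_0-2sg_1)\ge-s^{k+1}g_2.$$
It is negative only if $g_0<2sg_1\le2s\sqrt{g_0g_2}$, and this forces $g_0\le Cs^2$. Property 2 and Lemma 4.1 give $f(x(s))\le Cs^{2k+2}s^{m+1}$.

Finally, (1.4) and (4.2) imply $s^{1+(m+1)/p}\le Cs^{k+1+(m+1)/2}$ for all small $s$. This requires $p\le p^*$. ∎

This completes the proof of Theorem 2.1.

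Example 1.1 is (4.3) with $k=2$ and $(g_0,g_1,g_2)=(1-\omega_2,\ \omega_1,\ 1+\omega_2)$. Properties 1 and 2 of Lemma 4.2 are immediate for these functions. For property 3, use the region $\sigma\le\omega_1\le2\sigma$, $\omega_2>0$, $\omega_1^2\le1-\omega_2^2\le\kappa\omega_1^2$ with $\sigma=s/(4\kappa)$. Only these three properties were used to prove (4.2), so the estimates stated in the example follow.

**Remark 4.1** *At $x(s)$, the only pair $(x_i,y_i)$ that can violate complementarity has the form $(0,t)$ with $-Cs^{k+1}\le t<0$. Hence (4.2) holds when $f$ is defined by any locally Lipschitz NCP function. For every such function, a Hölder bound $E[D(x,\omega)]\le\beta f(x)^\gamma$ near the ERM solution of this problem requires*
$$\gamma\le\frac{m+2}{m+3+2\lfloor n/2\rfloor}.$$
*Even on a disc, no positive Hölder exponent works for all $n$.*

The construction also limits the constant in the finite-scenario theorem of [4].

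**Corollary 4.1** *For the problem of Theorem 4.2, draw $\nu$ independent samples from $\mathcal P$. Let $\beta_\nu$ be the least constant for which (1.3) holds under their empirical distribution. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all large $\nu$,*
$$\beta_\nu\ge c_\delta\,\nu^{\frac{k}{m+1}-\frac12}$$
*with probability at least $1-\delta$.*

Proof: Fix $A>1$ and choose $s$ with $s^{m+1}=A/\nu$. By (4.2), with probability at least $1-e^{-cA}$ some sample has $D(x(s),\omega)\ge s/2$. The empirical mean distance is then at least $s/(2\nu)$. By Markov's inequality, with probability at least $1-1/A$ the empirical value of $f(x(s))$ is at most $CA^2s^{2k+2}/\nu$. When both events occur, $\beta_\nu\ge cA^{-1}s^{-k}\nu^{-1/2}$. It remains to choose $A$ with $e^{-cA}+1/A\le\delta$. ∎

## 5 Final remark

Under Assumption I and the necessary moment condition, the validity of the error bound of [4] for a continuous distribution depends on the shape of its support. For Gaussian distributions, and for nearly uniform distributions on polytopes, it holds in every dimension, even in mean square. For nearly uniform distributions on smooth bodies, it holds for all problems in $n\ge2$ variables exactly when $2\lfloor n/2\rfloor\le m+1$.

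Two questions remain open. For convex bodies that are neither polytopes nor smooth, we have shown only that admissible exponents are smaller than $2$. For smooth bodies with $2\lfloor n/2\rfloor>m+1$, we have not determined whether the Hölder exponent in Remark 4.1 is attained.
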